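# Prevalence Feedback in Networked Epidemics: Global Convergence for SEIS and SIRS Models, and an SEIR Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2022) keep a networked SIS epidemic below local capacities by letting each sub-population scale its infection rate according to its own prevalence. We study this design in the presence of latency and immunity, on strongly connected networks with constant populations and agent-dependent rates. For the SEIS and SIRS models, the endemic equilibrium, when it exists, is globally stable under every nonincreasing Lipschitz feedback law, whatever its gain. For the SEIR model with births this is false. Under the controller of Wang et al. the endemic equilibrium is always locally stable, yet we construct networks in which an open set of initial states produces waves that exceed capacity by any prescribed factor infinitely often. Without control, the same networks converge. The examples are very large and have widely separated rates. Finally, feeding back the rate at which individuals become infectious restores global convergence in every SEIR network with births. It also enforces the capacity, provided prevalence and this signal start within it.

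## 1. Introduction

The global theory of networked epidemics begins with Lajmanovich and Yorke (1976), who proved that a susceptible-infected-susceptible (SIS) epidemic either dies out or converges to a unique endemic equilibrium. Guo, Li and Shuai (2006, 2008) proved the same for multigroup SIR and SEIR models with births. These results concern populations that do not react to the disease.

Wang et al. (2022) close the loop. Each agent multiplies its infection rate by $1-c_iI_i$, where $I_i$ is its prevalence and $1/c_i$ its healthcare capacity. For the SIS model they obtain the bound $I_i\le 1/c_i$ and, if all $c_i\ge2$, convergence to the endemic equilibrium. They point to individuals in the latent period as a practical obstacle, and propose the SIR and SEIR models for future work. These models are not monotone systems, and latency puts a lag inside the feedback loop. *Can a controller that only ever reduces contacts create epidemic waves that would not occur without it?*

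Prevalence-dependent infection rates go back to Capasso and Serio (1978). For a single population, stability results cover concave incidence (Korobeinikov and Maini, 2005) and an SIRS model with nonmonotone incidence (Xiao and Ruan, 2007), while delayed information can destabilize the equilibrium (d'Onofrio and Manfredi, 2009).

On general networks, Li and Shuai (2010) treat incidences $f_{ij}(S_i,I_j)$. The controlled incidence is not of this form, because it also depends on $I_i$. Liu, Wei and Zhang (2019) treat a nonmonotone SIRS model with rank-one mixing under parameter restrictions. For the uncontrolled networked SIRS model, Muroya, Enatsu and Kuniya (2013) give sufficient conditions for global stability, and Gatti and Como (2026) prove local stability in general. Feedback in networked SIR models without an endemic state is studied by Alutto et al. (2025) and Samadi, Butler and Paré (2026).

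*Contributions:* Under Assumptions 1–3 below, and above the epidemic threshold, we show the following.

(i) With latency alone (SEIS) or immunity alone (SIRS), prevalence feedback of any gain gives global convergence; see Propositions 2 and 3.

(ii) With both (SEIR), the controller of Wang et al. always gives local stability, but on some networks it creates sustained waves; see Propositions 4 and 5.

(iii) The same controller, driven by the rate of new infectious cases, gives global convergence for SEIS and SEIR. It keeps the capacity bound under Assumption 4; see Proposition 3.

Section 2 sets up the models and the problem. Section 3 contains the results, Section 4 constructs the counterexample, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The spectral abscissa of a matrix is $s(\cdot)$. The agent index is dropped in computations about one agent.

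## 2. Problem Formulation

### 2.1 Networked models with latency or immunity

There are $n$ agents, each a sub-population of constant size, coupled by a matrix $A=[a_{ij}]$. The susceptible, exposed, infectious and recovered fractions of agent $i$ are $S_i,E_i,I_i,R_i$. Its rates of infection, onset of infectiousness, healing, loss of immunity, and birth and death are $\beta_i,\sigma_i,\gamma_i,\delta_i,\mu_i$. Put $\bar\sigma_i=\sigma_i+\mu_i$, $\bar\gamma_i=\gamma_i+\mu_i$ and $\bar\delta_i=\delta_i+\mu_i$. With $J_i$ denoting the incidence, the models are

$$
\begin{aligned}
&\text{SIRS:}&&\dot I_i=J_i-\bar\gamma_iI_i,\qquad \dot R_i=\gamma_iI_i-\bar\delta_iR_i;\\
&\text{SEIS:}&&\dot E_i=J_i-\bar\sigma_iE_i,\qquad \dot I_i=\sigma_iE_i-\bar\gamma_iI_i;\\
&\text{SEIR:}&&\dot E_i=J_i-\bar\sigma_iE_i,\qquad \dot I_i=\sigma_iE_i-\bar\gamma_iI_i,\qquad \dot R_i=\gamma_iI_i-\mu_iR_i .
\end{aligned}
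$$

In each model, $S_i$ is one minus the sum of the other fractions. In open loop, $J_i=\beta_iS_i\sum_ja_{ij}I_j$.

**Assumption 1.** For each $i$, $\beta_i,\sigma_i,\gamma_i>0$ and $\delta_i,\mu_i\ge0$. In the SIRS model $\bar\delta_i>0$, and in the SEIR model $\mu_i>0$.

**Assumption 2.** The matrix $A$ is nonnegative, nonzero and irreducible.

The SIR model with births is the case $\delta_i=0$ of the SIRS model. Let $B=\operatorname{diag}(\beta_i)$ and $\Gamma=\operatorname{diag}(\Gamma_i)$, where $\Gamma_i=\bar\gamma_i$ for SIRS and $\Gamma_i=\bar\sigma_i\bar\gamma_i/\sigma_i$ otherwise.

### 2.2 Modified models with local control inputs

Agent $i$ scales its infection rate according to a local measurement $m_i$:

$$J_i=\beta_i\,b_i(m_i)\,S_i\sum_ja_{ij}I_j. \tag{1}$$

**Assumption 3.** Each $b_i:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, with $b_i(0)=1$.

This allows agents that ignore the policy ($b_i\equiv1$). It also includes the law of Wang et al. (2022), extended by zero above capacity:

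$$b_i(m)=(1-c_im)_+,\qquad c_i>1. \tag{2}$$

We consider two measurements. *Prevalence feedback* uses $m_i=I_i$. *Onset feedback*, in the models with latency, uses $m_i=\sigma_iE_i/\bar\gamma_i$, the rate of new infectious cases times the mean infectious period. The two agree at every equilibrium.

A state is *infected* if some $E_i$ or $I_i$ is positive. An infected equilibrium is *endemic*. We call it *globally stable* if it is Lyapunov stable and attracts every infected state.

**Problem 1.** Determine the models and measurements for which, on every network and for all rates,

i) the law (2) keeps $I_i(t)\le1/c_i$; and

ii) every trajectory converges to an equilibrium.

The first objective requires a condition on the initial state.

**Assumption 4.** For each $i$, $I_i(0)\le1/c_i$ and $m_i(0)\le1/c_i$.

## 3. Main results

All fractions remain nonnegative, and $S_i(t)>0$ for $t>0$. From an infected state, all fractions are positive after a finite time. Indeed, a positive fraction stays positive. Infection also crosses every edge, since an agent with zero incidence has $m_i\to0$ and hence eventually $b_i(m_i)>0$.

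The threshold follows from standard arguments.

**Proposition 1.** Consider any of the controlled models under Assumptions 1–3. If $s(BA-\Gamma)\le0$, the disease-free equilibrium is globally asymptotically stable. If $s(BA-\Gamma)>0$, there is a unique endemic equilibrium. All its fractions are positive, and $b_i(I_i^*)>0$.

*Proof.* Suppose $s(BA-\Gamma)\le0$, and let $\mathbf w$ be a positive left Perron vector of $BA-\Gamma$. Put $U=\sum w_iI_i$ for SIRS and $U=\sum w_i(E_i+\bar\sigma_iI_i/\sigma_i)$ otherwise. Since $b_iS_i\le1-I_i$,
$$\dot U=\sum_i w_i(J_i-\Gamma_iI_i)\le-\sum_{i,j} w_i\beta_ia_{ij}I_iI_j .$$
This is eventually negative on every infected trajectory. LaSalle's principle and the stable linear equation for $R_i$ give the first claim.

At an equilibrium, $S_i=1-d_iI_i$ for a constant $d_i>1$, and
$$\Gamma_iI_i=\beta_i(1-d_iI_i)\,b_i(I_i)\,\ell_i,\qquad \ell_i=\sum_ja_{ij}I_j .$$
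For given $\ell_i\ge0$, the first equation has a unique solution $I_i=\Psi_i(\ell_i)\in[0,1/d_i)$. The function $\Psi_i$ is continuous and nondecreasing, with slope $\beta_i/\Gamma_i$ at zero. If $s(BA-\Gamma)>0$, the iterates of $\mathbf I\mapsto\Psi(A\mathbf I)$ from a small right Perron vector therefore increase to a positive fixed point.

Suppose $\mathbf I$ and $\mathbf I'$ are endemic and $k=I_i'/I_i=\max_jI_j'/I_j>1$. Then $\ell_i'\le k\ell_i$ and $(1-d_iI_i')b_i(I_i')<(1-d_iI_i)b_i(I_i)$. Hence $I_i'<kI_i$, a contradiction. Exchanging the two equilibria gives uniqueness. ∎

Above the threshold we normalize by the endemic equilibrium:
$$y_i=\frac{I_i}{I_i^*},\quad e_i=\frac{E_i}{E_i^*},\quad p_i=\frac{S_i}{S_i^*},\quad \hat b_i(x)=\frac{b_i(I_i^*x)}{b_i(I_i^*)},\quad P_{ij}=\frac{a_{ij}I_j^*}{\sum_ka_{ik}I_k^*}.$$
The matrix $P$ is irreducible and row stochastic. With $u_i=\sum_jP_{ij}y_j$, the ratio $J_i/J_i^*$ equals $p_i\hat b_i(y_i)u_i$ under prevalence feedback and $p_i\hat b_i(e_i)u_i$ under onset feedback.

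We begin with latency alone.

**Proposition 2.** Consider the SEIS model with prevalence feedback under Assumptions 1–3. If $s(BA-\Gamma)>0$, the endemic equilibrium is globally stable.

*Proof. Step 1: coordinates.* An agent obeys $\dot e=\bar\sigma(p\hat b(y)u-e)$ and $\dot y=\bar\gamma(e-y)$. Let $\alpha=\min(\bar\sigma,\bar\gamma)$, $\omega=\max(\bar\sigma,\bar\gamma)$, $\xi=y-1$ and $\eta=\xi+\dot y/\omega$. Then
$$\dot\xi=\omega(\eta-\xi),\qquad \dot\eta=\alpha\big(p\hat b(y)u-1-\eta\big). \tag{3}$$
Using $S=1-E-I$ and $I^*=\sigma E^*/\bar\gamma$, we find
$$p=1-a\xi-a'\eta,\qquad a=\frac{E^*\min(\sigma,\gamma)}{\bar\gamma S^*}>0,\qquad a'=\frac{E^*\omega}{\bar\gamma S^*}>0 .$$
Define $f(\xi)=1-(1-a\xi)_+\hat b(1+\xi)$ and $\Phi(\xi)=\int_0^\xi f$. The function $f$ is nondecreasing and has the sign of $\xi$, so $0<\Phi(\xi)\le\xi f(\xi)$ for $\xi\ne0$. Since $p\ge0$,
$$0\le p\hat b\le1-f\ \text{ if }\eta\ge0,\qquad p\hat b\ge1-f\ge0\ \text{ if }\eta\le0. \tag{4}$$

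*Step 2: a family of energies.* For $K>1$ put
$$\kappa=\frac K{(K-1)^2},\qquad \chi=\frac{\eta_++K(-\eta)_+}{K-1},\qquad W_K=\chi^2+\frac{2\alpha\kappa}{\omega}\Phi(\xi).$$
Note that $\chi<1$ exactly when $1/K<1+\eta<K$.

Suppose $1/K\le u\le K$. By (4), $p\hat bu\le K(1-f)$ when $\eta\ge0$, and $p\hat bu\ge(1-f)/K$ when $\eta\le0$. The two cases give the same bound,
$$\tfrac{d}{dt}\chi^2\le2\alpha(\chi-\chi^2-\kappa\eta f).$$
The second term of $W_K$ has derivative $2\alpha\kappa f(\xi)(\eta-\xi)$, so the terms in $\eta f$ cancel. Since $2\chi\le1+\chi^2$ and $\alpha\le\omega$,
$$\dot W_K\le2\alpha(\chi-\chi^2-\kappa\xi f)\le\alpha(1-W_K). \tag{5}$$

*Step 3: invariant sets.* Let $\Omega_K$ be the set where every agent has $W_K<1$ and $1/K<y<K$. Start in $\Omega_K$. As long as all $y_i$ lie in $[1/K,K]$, so do all $u_i$, and (5) keeps $W_K<1$. Then $1/K<1+\eta<K$, and $\dot y=\omega(1+\eta-y)$ prevents $y$ from reaching an endpoint. Thus $\Omega_K$ is positively invariant.

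These sets are neighborhoods of the equilibrium and shrink to it as $K\downarrow1$, which proves stability. At a positive state, $1+\eta>0$, because $1+\eta$ is a convex combination of $y$ and $e$. Hence $W_K\to(-\eta)_+^2<1$ as $K\to\infty$, and every infected trajectory enters some $\Omega_K$.

*Step 4: convergence.* Let $K$ now be the maximum of all $y_i$ and $1/y_i$ over the limit set of an infected trajectory. It is finite by Step 3. Suppose $K>1$. The limit set consists of bounded complete trajectories, so (5) gives $W_K\le1$ on it for every agent.

At a point and agent attaining the maximum, $\dot y=0$. Hence $\eta=\xi\in\{K-1,\,1/K-1\}$. This gives $\chi=1$ and $\Phi>0$, so $W_K>1$, a contradiction. Therefore $y_i\equiv1$, and then $e_i\equiv1$, on the limit set. ∎

The next proposition covers all cases in which the controller measures the compartment that newly infected individuals enter.

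**Proposition 3.** Under Assumptions 1–3, consider the SIRS model with prevalence feedback, or the SEIS or SEIR model with onset feedback. If $s(BA-\Gamma)>0$, the endemic equilibrium is globally stable. On either side of the threshold, the law (2) and Assumption 4 give $I_i(t)\le1/c_i$ for all $i$ and $t\ge0$.

*Proof.* In each case,
$$\dot X=J-\alpha X,\qquad \dot Y=\rho X-\omega Y,\qquad S=1-X-Y,$$
with $0<\rho\le\alpha$ and $\omega>0$, as follows.

| Model | $X$ | $Y$ | $\alpha$ | $\rho$ | $\omega$ |
|---|---|---|---|---|---|
| SIRS | $I$ | $R$ | $\bar\gamma$ | $\gamma$ | $\bar\delta$ |
| SEIS | $E$ | $I$ | $\bar\sigma$ | $\sigma$ | $\bar\gamma$ |
| SEIR | $E$ | $I+R$ | $\bar\sigma$ | $\sigma$ | $\mu$ |

The measurement $m$ is a multiple of $X$. Under (2), $\dot m=-\alpha m<0$ at $m=1/c$, so $m\le1/c$ persists. Either $I=m$ or $\dot I=\bar\gamma(m-I)$, and the capacity bound follows.

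For convergence, put $x=X/X^*$ and $r=Y/Y^*$. Then
$$\dot x=\alpha\big(p\hat b(x)u-x\big),\qquad \dot r=\omega(x-r),\qquad p=p(x,r)=1-a(x-1)-a'(r-1).$$
Here $a=X^*/S^*$ and $a'=Y^*/S^*$, so $\omega a'=\rho a\le\alpha a$.

Let $\tilde p=p(1,r)=(1-X^*-Y)/S^*$. From $\dot Y\le\rho(1-Y)-\omega Y$ and $X^*(1+\rho/\omega)<1$, we get
$$\limsup_{t\to\infty} Y\le\frac{\rho}{\rho+\omega}<1-X^* .$$
Thus $x,r,p,\tilde p$ are eventually all positive. We may then define
$$U=\frac1\alpha\int_1^x\frac{1-1/\theta}{p(\theta,r)}\,d\theta+\frac1\omega\int_1^r\Big(\frac1{p(1,\theta)}-1\Big)d\theta,$$
which is positive except at $x=r=1$. Its derivative is
$$\dot U=\Big(1-\frac1x\Big)\Big(\hat b(x)u-\frac xp\Big)+\Big(Q+\frac1{\tilde p}-1\Big)(x-r),\qquad Q=\frac{\omega a'}\alpha\int_1^x\frac{1-1/\theta}{p(\theta,r)^2}\,d\theta .$$

We have $\partial_\theta(1/p)=a/p^2$, and $1-1/\theta$ is increasing. For $x$ on either side of $1$, it follows that
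$$0\le Q\le\Big(1-\frac1x\Big)\Big(\frac1p-\frac1{\tilde p}\Big).$$
Hence $Q(x-r)\le Qx\le(x-1)(1/p-1/\tilde p)$. Also $(1-1/x)\hat b(x)\le1-1/x$, because $\hat b$ is nonincreasing and $\hat b(1)=1$. With the convex function $\phi(x)=x-1-\log x$, we obtain
$$\dot U\le\phi'(x)(u-x)-\frac{a'(r-1)^2}{\tilde p}\le\phi(u)-\phi(x)-Y^*(r-1)^2, \tag{6}$$
where the last step uses $\tilde p\le1/S^*$.

For SIRS, $x=y$, and we set $V=U$. Otherwise $x=e$, and we set $V=U+\phi(y)/\bar\gamma$. The added term has derivative $\phi'(y)(e-y)\le\phi(e)-\phi(y)$. In all cases,
$$\dot V_i\le\phi(u_i)-\phi(y_i)-Y_i^*(r_i-1)^2 .$$

Following Guo, Li and Shuai (2008), we weight the agents by a positive vector $\pi$ with $\pi^TP=\pi^T$. Jensen's inequality gives $\sum\pi_i\phi(u_i)\le\sum\pi_i\phi(y_i)$, so
$$\frac d{dt}\sum_i\pi_iV_i\le-\sum_i\pi_iY_i^*(r_i-1)^2 .$$
This proves stability and shows that $r_i-1$ is square integrable. Since $\dot r_i$ and $\ddot r_i$ are bounded, Barbalat's lemma gives $r_i\to1$ and $\dot r_i\to0$. Hence $x_i\to1$, and the other fractions converge by their linear equations. ∎

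**Remark 1.** For the SIS model with $\gamma_i>0$, the first integral in $U$ alone gives $\dot U\le\phi(u)-\phi(x)-a(x-1)^2/p$. This covers the range $1<c_i<2$ left open by Wang et al. (2022).

We turn to SEIR with prevalence feedback. Linearization detects no difficulty.

**Proposition 4.** Consider the SEIR model with prevalence feedback under Assumptions 1–3, with $s(BA-\Gamma)>0$. If each $b_i$ is $C^1$ near $I_i^*$, as it is for (2), the endemic equilibrium is locally exponentially stable.

*Proof.* Suppose the Jacobian has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. For each agent put
$$q=\lambda+\mu,\qquad \kappa=\frac{J^*}{S^*},\qquad k=-\hat b'(1)\ge0,\qquad L=\Big(1+\frac\lambda{\bar\sigma}\Big)\Big(1+\frac\lambda{\bar\gamma}\Big).$$
If the eigenvector has $y$-component $\tilde y$, the variation of $J/J^*$ is $L\tilde y$. Since $\dot S=\mu(1-S)-J$, the variation of $p$ is $-\kappa L\tilde y/q$. Thus the $\tilde y_i$ are not all zero, and $(G_i+k_i)\tilde y_i=\sum_jP_{ij}\tilde y_j$, where
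$$G=L\Big(1+\frac\kappa q\Big)=L+\frac{\kappa}{\bar\sigma\bar\gamma}\Big(q+\sigma+\gamma+\frac{\sigma\gamma}q\Big).$$
At an agent maximizing $|\tilde y_i|$ we must have $|G+k|\le1$.

If $\operatorname{Re}G\ge0$, the first expression gives $|G+k|\ge|G|>1$. If $\operatorname{Re}G<0$, the second gives $\operatorname{Re}L<0$, so $(\operatorname{Im}\lambda)^2>\bar\sigma\bar\gamma$. The imaginary parts of $L$ and $q+\sigma\gamma/q$ then have the same sign. Therefore
$$|G+k|\ge|\operatorname{Im}L|>\frac{\bar\sigma+\bar\gamma}{\sqrt{\bar\sigma\bar\gamma}}\ge2 .$$
Both cases are contradictory. ∎

Nevertheless, global stability can fail. The next proposition is proved in Section 4.

**Proposition 5.** For every $H_0>1$ there is an SEIR network satisfying Assumptions 1–2, with prevalence feedback (2) and $s(BA-\Gamma)>0$, that has the following property. For some agent $i$ and all initial states in a nonempty open set satisfying Assumption 4,
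$$\liminf_{t\to\infty}c_iI_i(t)\le\tfrac1{10},\qquad \limsup_{t\to\infty}c_iI_i(t)\ge H_0 .$$
The property persists under small changes of all parameters.

Propositions 1–5 combine into the main result.

**Theorem 1.** Consider the controlled models under Assumptions 1–3. If $s(BA-\Gamma)\le0$, the disease dies out. Otherwise there is a unique endemic equilibrium, and the following hold.

(a) For SEIS and SIRS with prevalence feedback, it is globally stable.

(b) For SEIR with prevalence feedback (2), it is always locally exponentially stable. On some networks, however, an open set of trajectories never converges and exceeds capacity by any prescribed factor infinitely often.

(c) For SEIS and SEIR with onset feedback, it is globally stable.

With the law (2) and Assumption 4, the bound $I_i(t)\le1/c_i$ holds at all times for SIRS and in case (c).

Taking $b_i\equiv1$ in (c) shows that the networks in (b) converge in open loop, so the controller is the cause of the waves. For SEIS with prevalence feedback (2), a large exposed class can push $I_i$ past capacity. The bound still holds from some time on, because $I_i^*<1/c_i$.

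**Remark 2.** Proposition 2 does not extend to two latent stages. Take one agent with $a_{11}=1$, $\mu=0$, unit progression and healing rates, and the law (2). As $c\to\infty$, the characteristic polynomial at the endemic equilibrium tends to $(\lambda+1)^3+\beta-2$, which is unstable for $\beta>10$. This is the familiar instability of a loop with three lags. By Proposition 4, the waves below need a different mechanism.

## 4. An Example with Sustained Waves

We use the classical idea of a pulse circulating in a ring of excitable units (Wiener and Rosenblueth, 1946). In our unit, an arriving wave exhausts four susceptible pools in series. This almost cuts off transmission to a controlled agent, whose prevalence falls and whose restrictions are lifted. A timer then restores transmission abruptly. Latency hides the surge from the controller until it is large enough to excite the next unit.

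We first analyze a limiting system, and then realize it as an SEIR network.

### 4.1 One module

Let $\Lambda$ be a sufficiently large integer. The symbols $\lesssim$ and $\gtrsim$ hide positive constants independent of $\Lambda$. Set
$$\nu_j=\Lambda^{j-45}\ \ (0\le j\le4),\qquad g=\Lambda^{-37},\qquad N=\Lambda^{47},\qquad H=\Lambda^{53},\qquad M=\Lambda^{198}.$$
A *module* with continuous input $v_0(t)\in[1,N]$ is the system
$$
\begin{aligned}
\dot p_j&=\nu_j(1-p_j-v_j), & v_j&=p_jv_{j-1}\quad(1\le j\le4),\\
\dot z&=w-1, & w&=gv_4/z,\\
\dot e&=Mw(1-y)_+-e, & \dot y&=e-y .
\end{aligned}\tag{7}
$$
Its *output* is $1+y/H$. A signal is *quiet* while it lies in $[1,2]$. It is a *pulse* if on $[0,\Lambda]$ it lies in $[1,N]$ and has integral at least $1/\nu_0$, and it is quiet afterwards.

Put $\Pi=p_1p_2p_3p_4$ and $\zeta=z/(g\Pi)$. Then $w=v_0/\zeta$ and
$$g\Pi\dot\zeta=v_0/\zeta-1-g\zeta\dot\Pi. \tag{8}$$
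We consider only states with
$$\tfrac1{4N}\le p_j\le1,\qquad \zeta\ge\tfrac12,\qquad e,y\ge0. \tag{9}$$
These conditions persist, and those on $p_j$ and $\zeta$ become strict. For $p_j$ this follows from $0<v_j\le Np_j$. For $\zeta$ it follows from (8) and $\dot\Pi\le1$.

Under a quiet input we also have $\dot\Pi\ge-1$, so $\dot\zeta<0$ at $\zeta=5$. The bound $\zeta\le5$ then persists, and it implies $1/5\le w\le4$.

**Lemma 1.** Suppose $\bar w/\Theta\le w\le\bar w$, where $\Theta\ge1$ is constant and $\bar w(t)$ is $C^1$ with $\dot{\bar w}\le\bar w$. Then
$$\mathcal E=(e-1)_+^2+\Theta(1-e)_+^2+M\bar w(1-y)_+^2$$
satisfies $\dot{\mathcal E}\le\Theta-\mathcal E$.

*Proof.* Let $\eta=e-1$ and $d=(1-y)_+$. Then $\dot\eta=Mwd-1-\eta$ and $\frac d{dt}d^2=-2d(\eta+d)$. Put $\vartheta=1$ if $\eta\ge0$ and $\vartheta=\Theta$ otherwise. We get
$$\dot{\mathcal E}\le2Md\,\eta(\vartheta w-\bar w)-2\vartheta\eta(1+\eta)-M\bar wd^2 .$$
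The first term is nonpositive, and $-2\eta(1+\eta)\le1-\eta^2$. ∎

Write $\mathcal E_0$ for the energy with $\bar w=4$ and $\Theta=20$. A module is

- *calm* if $\zeta\le5$, $\mathcal E_0\le21$ and $y\le6$;
- *primed* if $\zeta\le5$ and $e,y\le1/10$.

We say *strictly* calm or primed when these inequalities are strict.

**Lemma 2.**

(a) Under a quiet input, a calm module is strictly calm for all $t>0$. In particular its output is quiet.

(b) Under a quiet input, a primed module outputs a pulse, has $y>H$ at some time in $[0,\Lambda]$, and is strictly calm for $t\ge\Lambda$.

(c) If a calm module with all $p_j(0)\ge1/4$ receives a pulse, it is strictly primed at some time $t_*\in[\Lambda,7\Lambda^2]$. Its output is quiet on $[0,t_*]$.

*Proof.* (a) Lemma 1 gives $\dot{\mathcal E}_0\le20-\mathcal E_0$. Also $e\le1+\sqrt{21}<6$, so $\dot y<0$ at $y=6$.

(b) Lemma 1 gives $\mathcal E_0\le20+4M\exp(-t)$. Hence
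$$e\le5.5+2\sqrt M\exp(-t/2),\qquad y\le5.5+4\sqrt M\exp(-t/2).$$
Since $\sqrt M/H=\Lambda^{46}$, the output stays below $N$. The module is strictly calm for $t\ge\Lambda$.

Suppose $e\le\sqrt M/10$ throughout $[0,M^{-1/2}]$. On this interval we would have $y\le1/5$ and $\dot e\ge4M/25-\sqrt M/10$, so $e(M^{-1/2})>\sqrt M/10$. This is a contradiction. Thus $e(t_0)>\sqrt M/10$ for some $t_0\le M^{-1/2}$. Since $\dot e\ge-e$,
$$y(t_0+t)\ge\tfrac1{10}\sqrt M\,t\exp(-t).$$
So $y$ exceeds $H$, and the integral of the output over $[0,\Lambda]$ is $\gtrsim\Lambda^{46}$. It therefore exceeds $1/\nu_0=\Lambda^{45}$.

(c) *The pools are exhausted.* We have $-\nu_jv_j\le\dot p_j\le\nu_j-\nu_jv_{j-1}p_j$. For $t\le\Lambda$, this yields two implications:
$$\int_0^tv_{j-1}\ge\frac1{8\nu_{j-1}}\ \Longrightarrow\ p_j(t)\le\exp(-\Lambda/8)+\nu_j\Lambda\le2\nu_j\Lambda,$$
$$p_j(t)\le\frac18\ \Longrightarrow\ \int_0^tv_j\ge\frac1{8\nu_j}.$$
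Applying them alternately gives $p_j(\Lambda)\le2\nu_j\Lambda$ for every $j$.

Let $t_1\le\Lambda$ be the first time at which some $p_j$ equals $1/8$. The same implications give $\int_0^{t_1}v_4\ge1/(8\nu_4)$. Integrating the equation for $p_4$ gives $\int_0^\Lambda v_4\le2/\nu_4$.

Now $\frac d{dt}z^2=2gv_4-2z$, with $g/\nu_4=\Lambda^4$ and $z(0)\le5g$. Hence $z\le3\Lambda^2$ on $[0,\Lambda]$, and
$$z^2\ge\Lambda^4/4-6\Lambda^3\ge\Lambda^4/9\quad\text{on }[t_1,\Lambda].$$
On $[0,t_1]$ we have $z\ge g\Pi/2\gtrsim g$.

*The module does not fire early.* On $[0,\Lambda]$, these bounds on $z$ give
$$\Lambda^{-39}\Pi\lesssim w\lesssim\Lambda^{47}\Pi .$$
Let $\bar\Pi=\prod_{j=1}^4(p_j+4\nu_j)$. Since $\dot p_j\le\nu_j$, we have $\dot{\bar\Pi}\le\bar\Pi$. By (9),
$$1\le\bar\Pi/\Pi\le\prod_{j=1}^4(1+16N\nu_j)\lesssim\Lambda^{18}.$$
So Lemma 1 applies with $\bar w$ a constant multiple of $\Lambda^{47}\bar\Pi$ and $\Theta$ a constant multiple of $\Lambda^{104}$. Initially,
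$$\mathcal E\le\big(\Theta+\bar w(0)\big)\mathcal E_0\lesssim\Lambda^{104}.$$
It follows that $e,y\lesssim\Lambda^{52}$ on $[0,\Lambda]$, and in particular $y<H$.

*The timer runs out.* We have $\zeta(\Lambda)>4$. Let $t_*$ be the first later time with $\zeta=4$. Until then $w\le1/2$, so $-1\le\dot z\le-1/2$. Since $z>0$ and $z(t_*)\le4g$,
$$\Lambda^2/4\le t_*-\Lambda\le6\Lambda^2,\qquad z(t)\ge(t_*-t)/2\quad\text{on }[\Lambda,t_*].$$
On this interval $p_j\lesssim\nu_j\Lambda^2$, so $gv_4\lesssim\Lambda^{-37-170+8}=\Lambda^{-199}$. Consequently
$$w(t)\lesssim\min\Big\{1,\frac{\Lambda^{-199}}{t_*-t}\Big\},\qquad M\int_\Lambda^{t_*}w\lesssim\frac{\log\Lambda}\Lambda .$$
Variation of constants now gives, on $[\Lambda,t_*]$,
$$e(t),\,y(t)\lesssim\Lambda^{52}(1+t-\Lambda)\exp(\Lambda-t)+\frac{\log\Lambda}\Lambda .$$
Thus $y<H$ throughout, and $e,y<1/10$ at $t_*$. ∎

### 4.2 A ring of modules

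Fix $\Lambda$ large enough for Lemma 2 and for $H\ge H_0$. Take $N$ modules indexed modulo $N$, and feed the output of module $k$ into module $k+1$.

Let $\mathcal K_0$ be the compact set of states satisfying (9) in which

- module $N\equiv0$ is primed and all others are calm;
- for $1\le k\le N$, module $k$ has all $p_j\ge\theta_k:=(N+1-k)/(4N)$.

Let $\mathcal K_k$ be the cyclic shift of $\mathcal K_0$ in which module $k$ is primed.

**Lemma 3.** The ring has the following *passage property*. Every trajectory starting in $\mathcal K_k$ lies in the interior of $\mathcal K_{k+1}$ at some time in $[1,7\Lambda^2]$, and before then the variable $y$ of module $k$ exceeds $H$.

*Proof.* Take $k=0$. Temporarily cut off the output of module $0$ at $N$ and all other outputs at $2$. The resulting solution exists for all time by (9).

Module $0$ receives a quiet input, so it emits a pulse by Lemma 2(b). Lemma 2(c) applies to module $1$ and supplies a time $t_*$. Lemma 2(a) applies to the remaining modules. No cutoff is active on $[0,t_*]$, so on that interval this is the solution of the original ring.

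At $t_*$, module $1$ is strictly primed and the others are strictly calm. All inequalities in (9) are strict. For $e$ and $y$ this holds because $e$ cannot remain zero for longer than $\log6$.

Modules $2,\dots,N$ receive quiet inputs. Whenever one of their variables $p_j$ is at most $1/4$,
$$\dot p_j\ge\nu_j(1-3p_j)\ge\nu_1/4>1/(4N).$$
Hence module $k\ge2$ has $p_j(t_*)>\theta_{k-1}$, as required. ∎

The passage property is robust. By continuity, each $\mathcal K_k$ is covered by finitely many compact pieces on each of which one passage time works with a positive margin. The property therefore holds for every flow that is uniformly close enough along these trajectory segments.

### 4.3 Realization as an SEIR network

*Proof of Proposition 5.* Take $\beta_i=1$. Given scales $\kappa_i>0$, define variables $e_i,y_i$ by
$$E_i=\frac{\kappa_ie_i}{\bar\sigma_i},\qquad I_i=\frac{\kappa_i\sigma_iy_i}{\bar\sigma_i\bar\gamma_i}.$$
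The SEIR model with prevalence feedback (2) becomes
$$\dot S=\mu(1-S)-\kappa h,\qquad \dot e=\bar\sigma(h-e),\qquad \dot y=\bar\gamma(e-y),\qquad h=(1-cI)_+S\ell. \tag{10}$$
By choosing $A$, we can make $\ell_i$ any nonnegative linear combination of the $y_j$.

Use one source agent $O$, and six agents $D_1,\dots,D_4,T,F$ for each module. Let $F^-$ denote the agent $F$ of the preceding module. For small $\epsilon,\tau>0$, choose the following parameters.

| Agent | $\bar\sigma=\bar\gamma$ | $\mu$ | $\kappa$ | $c$ | $\ell$ |
|---|---|---|---|---|---|
| $O$ | $1$ | $1/2$ | $1/4$ | $2$ | $8y_O/3$ |
| $D_1$ | $1/\tau$ | $\nu_1$ | $\nu_1$ | $2$ | $y_O+y_{F^-}/H$ |
| $D_j$, $j\ge2$ | $1/\tau$ | $\nu_j$ | $\nu_j$ | $2$ | $y_{D_{j-1}}$ |
| $T$ | $1/\tau$ | $\epsilon$ | $\epsilon/2$ | $2$ | $2y_T+2\epsilon g\,y_{D_4}$ |
| $F$ | $1$ | $1/2$ | $\epsilon$ | $2/\epsilon$ | $My_T$ |

The source has the equilibrium $S=1/2$, $e=y=1$. Its Jacobian $C_O$ is Hurwitz, by the proof of Proposition 4. Write its state as this equilibrium plus $\epsilon\boldsymbol\xi$.

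In each module, put
$$S_{D_j}=p_j,\qquad S_T=(1-\epsilon z)/2,\qquad (e_F,y_F,R_F)=(e,y,\epsilon r).$$
Then $c_FI_F=y$ and $S_F=1-\epsilon(e+y/2+r)$. Let $\mathbf x$ collect $\boldsymbol\xi$ and all the variables $p_j,z,e,y,r$. Let $\mathbf f$ collect the remaining fast variables, namely the pairs $(e_i,y_i)$ of the agents $D_j$ and $T$.

*Choice of $\epsilon$.* At $\tau=0$, the fast equations have a unique equilibrium $\mathbf f^*(\mathbf x)$. It is given by $e_i=y_i$, $y_{D_j}=v_j$ and $y_T=(1-\epsilon z)w$. Here $v_j$ and $w$ are as in (7), with $v_0=y_O+y_{F^-}/H$.

Substituting $\mathbf f^*$ gives the reduced system. It consists of the equations for $p_j$ and $y$ in (7), together with
$$
\begin{aligned}
\dot z&=(1-\epsilon z)w-1-\epsilon z, & \dot e&=M(1-\epsilon z)S_F\,w(1-y)_+-e,\\
\dot r&=y/4-r/2, & \dot{\boldsymbol\xi}&=C_O\boldsymbol\xi+O(\epsilon).
\end{aligned}
$$
At $\epsilon=0$ this is the ring of Section 4.2, with additional variables $r,\boldsymbol\xi$ that do not affect it.

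Let $\mathcal K_k'$ be the product of $\mathcal K_k$, the intervals $0\le r\le HN$, and a closed Lyapunov ellipsoid for $C_O$. During a passage $y\le HN$, and $y>0$ at its end. The additional variables therefore end in the interiors of their ranges, so the sets $\mathcal K_k'$ have the passage property at $\epsilon=0$.

By robustness, we can fix $\epsilon>0$ for which the reduced system has this property. We take it small enough that $\epsilon z<1/2$ and $S_F>1/2$ during all passages.

*Choice of $\tau$.* We use the standard argument for Tikhonov's theorem (Khalil, 2002, Chapter 11). Put $\Delta=\mathbf f-\mathbf f^*(\mathbf x)$, and work in a compact neighborhood of the passages, with $|\Delta|\le1$. Since $I=O(\tau)$ at the fast agents, (10) gives
$$\tau\dot\Delta=Z(\mathbf x)\Delta+O(\tau),$$
and $\dot{\mathbf x}$ differs from the Lipschitz reduced vector field by $O(|\Delta|+\tau)$.

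The smooth matrix $Z(\mathbf x)$ is block triangular, with diagonal blocks
$$\begin{pmatrix}-1&0\\1&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-1&1-\epsilon z\\1&-1\end{pmatrix}.$$
These are Hurwitz because $z>0$. The solution of the Lyapunov equation for $Z(\mathbf x)$ depends smoothly on $\mathbf x$, and $\dot{\mathbf x}$ is bounded. The associated quadratic form therefore gives, for small $\tau$,
$$|\Delta(t)|\le C\big(|\Delta(0)|\exp(-t/(C\tau))+\tau\big),$$
with $C$ independent of $\tau$.

Fix $0<\varrho<1/(2C)$ and suppose $|\Delta(0)|\le\varrho$. By Gronwall's inequality, $\mathbf x$ stays within $O(\tau)$ of the reduced trajectory during a passage. In particular, the solution does not leave the neighborhood used above. At the end of the passage, $|\Delta|=O(\tau)<\varrho$. We can thus fix $\tau>0$ so that system (10) has the passage property for the compact sets
$$\mathcal K_k''=\{\mathbf x\in\mathcal K_k',\ |\Delta|\le\varrho\}.$$

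*Conclusion.* The property survives small changes of all parameters. In particular, we can replace the zero entries of $A$ by small positive numbers, so that Assumption 2 holds.

A trajectory starting in $\mathcal K_0''$ returns to this set at times tending to infinity. At each return, the agent $F$ of module $0$ has $c_FI_F\le1/10$. After each return, $c_FI_F$ exceeds $H\ge H_0$. Since the disease does not die out, Proposition 1 gives $s(BA-\Gamma)>0$.

It remains to find admissible initial states. Take $\boldsymbol\xi=0$, $\Delta=0$, and $p_j=1/2$, $\zeta=r=1$ in every module. Take $e=y=1/20$ in module $0$ and $e=y=1-1/M$ in the others. This point is interior to $\mathcal K_0''$. For $\tau$ small, all its fractions are positive and $I_i<1/c_i$ for every agent. A small neighborhood of it is the required open set. ∎

## 5. Conclusion

On strongly connected networks, nonincreasing local prevalence feedback preserves global convergence in the SEIS and SIRS models, with no restriction on the gain. In the SEIR model with births it can create sustained waves that linearization does not reveal. Driving the same controller by the rate of new infectious cases removes the waves and, for initial states within capacity, restores the capacity bound.

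The counterexample has $6\Lambda^{47}+1$ agents whose rates differ by many orders of magnitude. It rules out a general convergence theorem, but does not show that waves occur at realistic parameter values. We leave open whether prevalence feedback can produce them when all agents share the same latent and infectious periods.
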